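# How Many Samples Does Bethe Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Heinemann and Globerson showed that learning with the Bethe approximation reproduces the empirical marginals only when these lie in a certain *learnable* set. Empirical marginals are noisy, so they can miss this set even when the true marginals lie well inside it. We ask how many samples prevent this, and give sharp answers for the basic null model of independent fair bits. On the complete graph with $n$ nodes, the probability of learnability jumps from zero to one at $4n$ samples. On every graph of maximum degree $d\gg\log n$, slightly more than $4d$ samples suffice, and on every such regular graph slightly fewer than $d$ do not. Both constants are optimal. On a random graph of edge density $\delta$ the threshold is $\tau d$, where $4(\tau-1)^3=27\delta\tau$. In comparison, the standard convergence criteria for belief propagation certify learnability only with order $d^2$ samples.

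---

A graphical model fitted by exact maximum likelihood reproduces the marginals of its training set. If the partition function is replaced by its Bethe approximation, this *moment matching* property can be lost. Heinemann and Globerson [13] called the marginals for which it survives *Bethe learnable*, and gave inner and outer bounds on the set of such marginals. Their examples of failure come from sufficiently strong attractive correlations.

There is a second source of failure, which is present whatever generated the data. A learner sees marginals computed from $M$ samples, so every edge carries a spurious correlation of order $M^{-1/2}$. One such correlation is harmless, but a node of degree $d$ feels $d$ of them. How large must $M$ be before sampling noise alone stops making the data unlearnable?

To isolate this effect we take the data to be independent fair bits. The true marginals are then learnable on every graph, so any failure is due to sampling. Our main results are:

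- On the complete graph there is a sharp threshold at four samples per variable.
- The complete graph is the hardest graph of its degree, since $(4+o(1))d$ samples suffice on all graphs of maximum degree $d\gg\log n$. Conversely, every such regular graph needs $(1-o(1))d$ samples.
- On Erdős–Rényi graphs of degree at least $\log^6 n$ we find the exact threshold. It passes through every value between $d$ and $4d$ as the density grows.

Learnability is a statement about the global maximum of a non-concave function. Much of the work lies in showing that a spectral calculation gives the right answer to this global question.

## 1 Bethe Learning from a Finite Sample

Let $G$ be a graph with $n$ nodes, edge set $E$, adjacency matrix $A$ and degrees $d_i$. Each node carries a variable $x_i\in\{\pm1\}$. For locally consistent node and edge marginals $\boldsymbol\mu\in\mathcal M_L$, the negative Bethe free energy is

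$$F(\boldsymbol\mu;\boldsymbol\theta)=\boldsymbol\mu\cdot\boldsymbol\theta+H_B(\boldsymbol\mu).$$

Here $H_B$ is the sum of the node entropies minus the sum of the edge mutual informations.

**Definition 1** ([13]). *The marginals $\bar{\boldsymbol\mu}$ are Bethe learnable, written $\bar{\boldsymbol\mu}\in\mathcal B_{\mathcal L}$, if for some $\boldsymbol\theta$ they are the unique maximizer of $F(\cdot\,;\boldsymbol\theta)$ on $\mathcal M_L$.*

A positive $\bar{\boldsymbol\mu}$ is always a stationary point for the canonical parameters $\theta^c_i=\log\bar\mu_i$ and $\theta^c_{ij}=\log(\bar\mu_{ij}/\bar\mu_i\bar\mu_j)$ [20]. If it is not a global maximizer for these parameters, then it is not learnable [13, Lemma 1]. So only $\boldsymbol\theta^c$ needs to be examined.

### 1.1 The Sampling Model

Let $x^1,\dots,x^M$ be independent and uniform on $\{\pm1\}^n$, and let $S$ be the $M\times n$ matrix with these rows. The empirical marginals $\bar{\boldsymbol\mu}$ are determined by

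$$b_i=\frac1M\sum_a x_i^a,\qquad w_{ij}=\frac1M\sum_a x_i^ax_j^a,\qquad c_{ij}=w_{ij}-b_ib_j .$$

Put $W=(A_{ij}w_{ij})$ and $C=(A_{ij}c_{ij})$. Throughout, $n\to\infty$ and $M/\log n\to\infty$. "Whp" means with probability tending to one. A scalar added to a matrix denotes a multiple of the identity.

If the degrees are $O(M)$, then whp, uniformly over $i\ne j$,

$$|b_i|,|w_{ij}|,|c_{ij}|\le\epsilon:=4\sqrt{\frac{\log n}{M}},\qquad \kappa_i:=\sum_{j:\,ij\in E}c_{ij}^2=\frac{d_i}{M}+o(1).\tag{1}$$

The first part is Hoeffding's inequality. For the second, condition on column $i$ of $S$. The variables $\sqrt M c_{ij}$ are then independent and sub-Gaussian with variance $1-b_i^2$, and Bernstein's inequality applies. The same argument covers any prescribed set of neighbors.

We use standard concentration inequalities and the Marchenko–Pastur law freely [1, 4]. Two facts recur:

- Whp $\|S\|\le\sqrt n+\sqrt M+o(\sqrt{n+M})$.
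- A convex $L$-Lipschitz function of independent signs has sub-Gaussian tails of width $O(L)$ about its median (Talagrand's inequality).

## 2 Sample Size Thresholds

**Theorem 1.** *Consider any sequence of graphs, with $M/\log n\to\infty$.*

*(a) If $\liminf M/\max_i d_i>4$, then whp $\bar{\boldsymbol\mu}\in\mathcal B_{\mathcal L}$.*

*(b) If all degrees are $(1+o(1))d$ and $M/d\to t\in(0,1)$, then whp $\bar{\boldsymbol\mu}\notin\mathcal B_{\mathcal L}$.*

**Theorem 2.** *Let $G$ be an Erdős–Rényi graph $G(n,p)$, independent of the data, with $p\to\delta\in[0,1]$ and $d=np\ge\log^6n$. Suppose $M/d\to t\in(0,\infty)$. Let $\tau(\delta)$ be the unique root in $[1,4]$ of*

$$4(\tau-1)^3=27\,\delta\,\tau .\tag{2}$$

*If $t>\tau(\delta)$, then whp $\bar{\boldsymbol\mu}\in\mathcal B_{\mathcal L}$. If $t<\tau(\delta)$, then whp $\bar{\boldsymbol\mu}\notin\mathcal B_{\mathcal L}$.*

These results have several consequences:

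- Taking $p=1$ gives the threshold $M=4n$ on the complete graph.
- Since $\tau(0)=1$ and $\tau(1)=4$, neither constant in Theorem 1 can be improved.
- The closed form bound for homogeneous marginals in [13, Lemma 3] depends only on the ratio of nodes to edges. For sampling noise, graphs with the same ratio can differ by a factor of four in the data they require.

## 3 Deriving the Thresholds

### 3.1 A Condition for Weak Correlations

We begin with a deterministic reduction, which applies to any data. Let

$$\psi(v)=\tfrac{1+v}2\log(1+v)+\tfrac{1-v}2\log(1-v)=\frac{v^2}2+\frac{v^4}{12}+\frac{v^6}{30}+\cdots .$$

For $v\in[-1,1]^n$ define

$$\Phi(v)=\sum_i\psi(v_i)-\frac12v^TCv+\frac12\sum_{ij\in E}c_{ij}^2\left(v_i^2+v_j^2-v_i^2v_j^2\right).\tag{3}$$

This is a Thouless–Anderson–Palmer (TAP) free energy [19], the familiar weak coupling form of the Bethe free energy [22]. To decide uniqueness of a maximizer, we need the approximation error to be small relative to $\|v\|^2$, rather than relative to $n$.

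**Lemma 1.** *Suppose $\|C\|\le L$, and $|b_i|,|c_{ij}|\le\epsilon$ on all nodes and edges. For small $\epsilon$ there is an $\omega=\omega(L,\epsilon)$, tending to zero with $\epsilon$, such that:*

*(i) if $\Phi(v)>\omega\|v\|^2$ for all $v\neq0$, then $\bar{\boldsymbol\mu}\in\mathcal B_{\mathcal L}$;*

*(ii) if $\Phi(v)<-\omega\|v\|^2$ for some $v$, then $\bar{\boldsymbol\mu}\notin\mathcal B_{\mathcal L}$.*

*Proof.* Let $\Delta(m)$ be the minimum of $F(\bar{\boldsymbol\mu};\boldsymbol\theta^c)-F(\boldsymbol\mu;\boldsymbol\theta^c)$ over those $\boldsymbol\mu$ whose vector of means is $m$. Let $J_{ij}$ be the coefficient of $x_ix_j$ in $\theta^c_{ij}$. Up to an affine function of $m$,

$$\Delta(m)=\sum_i\psi(m_i)-\sum_{ij\in E}\big[J_{ij}m_im_j+\varphi(J_{ij},m_i,m_j)\big].\tag{4}$$

Here $\varphi(J,a,a')$ is the maximum of $J\chi$ minus the mutual information, over pairs of spins with means $a,a'$ and covariance $\chi$. The maximizer is unique by strict concavity. With $V=(1-a^2)(1-a'^2)$, it satisfies

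$$2\chi=\tanh(2J)\,(V+2aa'\chi+\chi^2).\tag{5}$$

For small $J$, Eq. 5 has one root in $[-1,1]$. This root is analytic in a neighborhood of $\{0\}\times[-1,1]^2$ and equals $JV+O(J^2)$. Since $\partial_J\varphi=\chi$, we get $\varphi=\frac12J^2V+J^3r(J,a,a')$, where $r$ has bounded second derivatives. Applying Eq. 5 to $\bar\mu_{ij}$ itself gives

$$J_{ij}=\frac{c_{ij}}{(1-b_i^2)(1-b_j^2)}+O(\epsilon c_{ij}^2).\tag{6}$$

Both $\Delta$ and its gradient vanish at $b$. Hence $\Delta(b+u)$ is the sum of the first order Taylor remainders of the terms in Eq. 4. An edge contributes

$$-J_{ij}u_iu_j+\tfrac12c_{ij}^2(u_i^2+u_j^2-u_i^2u_j^2)+O(\epsilon c_{ij}^2)(u_i^2+u_j^2).$$

Since $\kappa_i\le\|C\|^2\le L^2$, the error terms sum to $O_L(\epsilon)\|u\|^2$. The main term of Eq. 6 is a diagonal rescaling of $C$, so the matrix of couplings is within $O_L(\epsilon)$ of $C$ in operator norm.

A node contributes

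$$u_i^2\int_0^1\frac{(1-s)\,ds}{1-(b_i+su_i)^2}.$$

The integral is a continuous function of $(b_i,b_i+u_i)$ on the compact set $[-\frac12,\frac12]\times[-1,1]$. At the point $(0,v_i)$ it equals $\psi(v_i)/v_i^2$.

Consequently $|\Delta(b+u)-\Phi(v)|\le\omega\|v\|^2$ whenever $u=(1\pm\epsilon)v$ and both $v$ and $b+u$ lie in the cube. Every $m$ in the cube equals $b+(1+\epsilon)v$ for some $v$ in the cube, which proves (i). For every $v$ in the cube, $b+(1-\epsilon)v$ is in the cube, which proves (ii). □

The Hessian of $\Phi$ at zero is

$$H=1+\operatorname{diag}(\kappa_i)-C .$$

**Lemma 2.** *Under the hypotheses of Lemma 1, if $\lambda_{\min}(H)<-2\omega$ then $\bar{\boldsymbol\mu}\notin\mathcal B_{\mathcal L}$. If $\lambda_{\min}(H)>2\omega$ and all $\kappa_i\le1/3$, then $\bar{\boldsymbol\mu}\in\mathcal B_{\mathcal L}$.*

*Proof.* For the first claim, take a small multiple of a bottom eigenvector. For the second, the inequality $2v_i^2v_j^2\le v_i^4+v_j^4$ gives

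$$\Phi(v)\ge\tfrac12v^THv+\tfrac1{12}\sum_i(1-3\kappa_i)v_i^4 .\qquad\square$$

### 3.2 Four Samples per Neighbor Suffice

The next lemma compares an arbitrary graph with a clique of the same degree. It is proved in Appendix A.

**Lemma 3.** *Fix $\alpha>0$ and suppose all degrees are at most $\alpha M$. Then whp $\|C\|$ and $\|W\|$ are $O(1)$. If $\alpha<1$, then whp*

$$\|C\|\le\max\{1,\ \alpha+2\sqrt\alpha\}+o(1).$$

Together with Eq. 1, this lets us apply Lemmas 1 and 2 with $\omega=o(1)$ from now on.

*Proof of Theorem 1(a).* Choose $\alpha<1/4$ so close to $1/4$ that $\alpha+2\sqrt\alpha\ge1$ and all degrees are eventually at most $d=\lfloor\alpha M\rfloor$.

To handle unequal degrees, attach trees to $G$. Give node $i$ exactly $d-d_i$ new children, and give each new node $d-1$ children, down to a fixed depth $k$. Supply the new nodes with independent fair bits. The logarithm of the number of nodes is still $o(M)$, so Lemma 3 applies to the matrix $\tilde C$ of the enlarged graph. Whp,

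$$1+\alpha-\tilde C\succeq 1-2\sqrt\alpha-o(1).$$

Extend $v\in\mathbb R^n$ to $\tilde v$ by setting $\tilde v_j=c_{ij}\tilde v_i$ when $j$ is a child of $i$. Let $s=\sum_i(\alpha-d_i/M)v_i^2\le\|v\|^2$. By Eq. 1, the squared norm of $\tilde v$ at depth $l\ge1$ is $\alpha^{l-1}s+o(\|v\|^2)$. Each new node $j$, together with the edge to its parent, contributes $(\alpha-1)\tilde v_j^2$ to the quadratic form. Therefore

$$\begin{aligned}\tilde v^T(1+\alpha-\tilde C)\tilde v&=v^T(1+\alpha-C)v-(1-\alpha^k)s+o(\|v\|^2)\\&=v^THv+\alpha^ks+o(\|v\|^2).\end{aligned}$$

Since $\|\tilde v\|\ge\|v\|$, we obtain $H\succeq1-2\sqrt\alpha-\alpha^k-o(1)$. For large fixed $k$ this is bounded away from zero. Also $\kappa_i\le\alpha+o(1)<1/3$, so Lemma 2 applies. □

### 3.3 One Sample per Neighbor Is Necessary

Let $\gamma_k$ be the $k$th moment of the semicircle law of variance $\alpha$. The following lemma is proved in Appendix B.

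**Lemma 4.** *Suppose all degrees are $(1+o(1))d$ and $d/M\to\alpha\in(0,\infty)$.*

*(i) For each fixed $k$, whp $(C^k)_{ii}\ge\gamma_k-o(1)$ for all but $o(n)$ nodes $i$.*

*(ii) In the setting of Theorem 2 with $\delta>0$, the empirical spectral distribution of $C$ converges in probability to the law with R-transform $\alpha g+\delta\alpha^2g^2/(1-\alpha g)$.*

The proof of the lower bound splits into cases. If the spectrum is not semicircular, then $H$ has a negative direction. If it is semicircular, we find a direction in which the quadratic term is at most negligible and the quartic term is negative.

*Proof of Theorem 1(b).* Put $\alpha=1/t>1$ and $\lambda=1+\alpha$. Let $x=x^M$ and $D_x=\operatorname{diag}(x)$. Let $N$ and $b'$ be the analogues of $C$ and $b$ for the other $M-1$ samples. On each edge,

$$c_{ij}=\tfrac{M-1}{M}N_{ij}+\tfrac{M-1}{M^2}(x_i-b_i')(x_j-b_j').$$

The matrix $P=A/M$ has row sums $\alpha+o(1)$. Thus whp $C=N+D_xPD_x+o(1)$ in operator norm. Likewise $\Phi=\Phi_x+o(n)$ uniformly, where

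$$\Phi_x(v)=\tfrac12v^T(\lambda-N-D_xPD_x)v+\sum_i\Big(\psi(v_i)-\frac{v_i^2}2\Big)-\tfrac12\sum_{ij\in E}N_{ij}^2v_i^2v_j^2 .$$

Flipping one coordinate of $x$ changes $\min\Phi_x$ by $O(1)$. By the bounded differences inequality and Lemma 1, it is enough to show that $\mathbb E_x\min\Phi_x\le-\eta n$ for some $\eta>0$.

Condition on the other samples. Arguing along subsequences, we may treat $N$ as a deterministic sequence that satisfies Eq. 1 and the conclusions of Lemmas 3 and 4(i), and whose spectral distribution converges to a law $\nu$. The moments of $\nu$ are at least $\gamma_k\ge0$. So if $\ell$ is the right edge of its support, then $\nu$ is supported in $[-\ell,\ell]$.

Suppose first that $\ell>\lambda$. Since $\|P\|_F^2=o(n)$, the matrix $C$ also has limiting spectrum $\nu$. Then $H=\lambda-C+o(1)$ has an eigenvalue below a negative constant, and Lemma 2 finishes the proof.

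Now assume $\ell\le\lambda$, and fix $z\ge\lambda$ with $z>\ell$. Let $f$ be a bounded continuous function with $f(y)=1/(z-y)$ on $[-\ell,\ell]$. Set

$$R=f(N),\qquad \phi=Rx,\qquad g=\sum_k\gamma_kz^{-k-1},\qquad\bar g=\int f\,d\nu .$$

Approximating $f$ in $L^1(\nu)$ by partial sums of its geometric series, Lemma 4(i) shows that $R_{ii}\ge g-o(1)$ for all but $o(n)$ nodes. The average of the $R_{ii}$ tends to $\bar g$.

For $i\neq j$ we have $\mathbb E_x[x_i\phi_ix_j\phi_j]=R_{ii}R_{jj}+R_{ij}^2$. Expand $R_{ii}R_{jj}$ about $g^2$ and use that $P$ has nonnegative entries. This gives

$$\mathbb E_x\phi^TD_xPD_x\phi\ge n\big(\alpha g^2+2\alpha g(\bar g-g)\big)-o(n).$$

Also $\mathbb E_x\phi^T(z-N)\phi=n\bar g+o(n)$. Since $z\ge\lambda$,

$$\frac1n\mathbb E_x\,\phi^T(N+D_xPD_x-\lambda)\phi\ \ge\ (\alpha g^2-g)+(2\alpha g-1)(\bar g-g)-o(1).\tag{7}$$

The number $g$ is the smaller root of $1/g+\alpha g=z$. In particular, $g=1/\alpha$ at $z=\lambda$.

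For a small constant $s>0$, let $v$ be $s\phi$ clipped to the cube. The $\phi_i$ are uniformly sub-Gaussian, so clipping costs $O(e^{-c/s^2})$ per node. Hence

$$\begin{aligned}\mathbb E_x\Phi_x(v)\le{}&\frac{s^2}{2}\mathbb E_x\phi^T(\lambda-N-D_xPD_x)\phi\\&+s^4\Big(\frac1{12}\sum_i\mathbb E_x\phi_i^4-\frac12\sum_{ij\in E}N_{ij}^2\,\mathbb E_x\phi_i^2\phi_j^2\Big)+O(s^6n).\end{aligned}\tag{8}$$

*Case 1: $\nu$ is not the semicircle law.* Some moment of $\nu$ strictly exceeds $\gamma_k$, so $\bar g-g$ stays bounded away from zero as $z\downarrow\lambda$. For $z$ close to $\lambda$, the right side of Eq. 7 then has a positive limit. A small $s$ in Eq. 8 gives the claim.

*Case 2: $\nu$ is the semicircle law.* Now $\ell=2\sqrt\alpha<\lambda$, and we take $z=\lambda$. By Eq. 7, the first term of Eq. 8 is at most $o(n)$.

The average of $(N^k)_{ii}$ tends to $\gamma_k$, so Lemma 4(i) forces $(N^k)_{ii}=\gamma_k+o(1)$ at all but $o(n)$ nodes. By polynomial approximation, $(R^2)_{ii}=\sigma^2+o(1)$ at all but $o(n)$ nodes, where $\sigma^2=\int f^2d\nu>0$. For sums of independent signs,

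$$\mathbb E_x\phi_i^4\le3(R^2)_{ii}^2,\qquad \mathbb E_x\phi_i^2\phi_j^2\ge(R^2)_{ii}(R^2)_{jj}-2\sum_lR_{il}^2R_{jl}^2 .$$

The last sum contributes $o(n)$ to Eq. 8, because $\sum_{i,j,l}R_{il}^2R_{jl}^2=O(n)$ and $\max N_{ij}^2=o(1)$. The coefficient of $s^4$ is therefore at most $n\sigma^4(1-\alpha)/4+o(n)$. Since $\alpha>1$, a small $s$ again gives the claim. □

### 3.4 The Exact Threshold for Random Graphs

Lemma 2 cannot prove learnability with fewer than $3d$ samples. In that range the negative quartic term of $\Phi$ outweighs the positive one on vectors whose entries have equal magnitude. However, vectors that make $v^TCv$ large must correlate with a Gaussian field, and so cannot be this flat. The following inequality makes the tradeoff precise.

**Lemma 5.** *Let $Z$ be standard Gaussian, and let $\xi$ be independent of $Z$ with $\mathbb E\xi^2\le1$. Let $v$ be any $[-1,1]$-valued random variable on the same space. With $q=\mathbb Ev^2$, $\rho=\mathbb Ev\xi$ and $\zeta=\mathbb EvZ$,*

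$$\rho^2+2\zeta\sqrt q-q+\tfrac12q^2\ \le\ 2\,\mathbb E\psi(v).\tag{9}$$

*Proof.* The joint laws of $(v,\xi,Z)$ with the given law of $(\xi,Z)$ form a compact convex set. The right side of Eq. 9 minus the left side is continuous on this set. Suppose its minimum is negative, and take a minimizer. Then $q>0$.

Put $a=1-\zeta/\sqrt q\ge0$, $\beta=q-a\le1$ and $h=\rho\xi+\sqrt qZ$. First order optimality over the convex set says that, almost surely, $v$ minimizes $\psi(v)-hv-\beta v^2/2$. This function is strictly convex, so $v=f(h)$, where $f$ is the inverse of $v\mapsto\operatorname{artanh}v-\beta v$. In particular $|v|<1$, so $q<1$ and $\beta<1$. The function $f$ is odd, and

$$f'(h)=\frac{y}{1-\beta y},\qquad y=1-v^2 .$$

Almost surely $0<y<1$.

If $\beta>0$, Gaussian integration by parts gives

$$1-a=\mathbb Ef'(h)<\frac{\mathbb Ey}{1-\beta}=\frac{1-a-\beta}{1-\beta}.$$

This rearranges to $a\beta<0$, a contradiction.

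If $\beta\le0$, then $0<f'<1$ away from the origin. The odd function $\bar f(r)=\mathbb Ef(r+\sqrt qZ)$ therefore satisfies $|\bar f(r)|<|r|$ for $r\ne0$. Since $\rho^2=\mathbb E[\rho\xi\,\bar f(\rho\xi)]$, this forces $\rho=0$. But then $q=\mathbb Ef(\sqrt qZ)^2<q$, again a contradiction. □

In the setting of Theorem 2, put $\alpha=1/t$ and

$$\lambda_*=\inf_{0<u<1}\Big\{\frac\alpha u+u+\frac{\delta u^2}{1-u}\Big\}.\tag{10}$$

Appendix C combines Lemma 5 with Gaussian comparison to prove the following.

**Lemma 6.** *In the setting of Theorem 2, suppose $\alpha<1$ and $\eta:=1+\alpha-\lambda_*>0$. Write $q=\|v\|^2/n$. Whp, uniformly over $v\in[-1,1]^n$:*

*(i) $2\Phi(v)=2\sum_i\psi(v_i)-v^TCv+\alpha n(q-q^2/2)+o(nq)$;*

*(ii) $v^TCv\le(\lambda_*+o(1))\,nq$;*

*(iii) $2\Phi(v)\ge\eta nq-o(n)$.*

*Proof of Theorem 2.* Whp all degrees are $(1+o(1))d$. The expression in braces in Eq. 10, minus $1+\alpha$, equals

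$$\frac{1-u}{u}\big(\alpha-k(u)\big),\qquad k(u)=u-\frac{\delta u^3}{(1-u)^2}.$$

We claim that $\sup k=1/\tau(\delta)$. This is clear for $\delta=0$. For $\delta>0$, the function $k$ is concave and its critical point satisfies $\delta u^2(3-u)=(1-u)^3$. Substituting $u=3/(2\tau+1)$ turns this into Eq. 2 and gives $k(u)=1/\tau$.

Suppose $t>\tau(\delta)$. Then $\alpha<1$ and $\eta>0$. Parts (i) and (ii) of Lemma 6 give $2\Phi(v)\ge nq(\eta-\alpha q/2-o(1))$. Use this bound when $q\le\eta$, and part (iii) when $q>\eta$. In both ranges $2\Phi(v)\ge(\eta/2-o(1))\|v\|^2$, so Lemma 1 gives learnability.

Suppose $t<\tau(\delta)$. If $\delta=0$, apply Theorem 1(b). If $\delta>0$, the infimum in Eq. 10 is attained, so $\lambda_*>1+\alpha$. Let $g(z)$ be the Cauchy transform of the limit law in Lemma 4(ii). For real $z$ to the right of its support, analytic continuation from infinity gives

$$z=\frac1g+\alpha g+\frac{\delta\alpha^2g^2}{1-\alpha g}.$$

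As $z$ decreases from infinity, $u=\alpha g$ increases from zero and cannot reach the pole at $1$. So every such $z$ is at least $\lambda_*$, and whp $\lambda_{\max}(C)\ge\lambda_*-o(1)$. Since $H=1+\alpha-C+o(1)$, Lemma 2 shows that $\bar{\boldsymbol\mu}$ is not learnable. □

## 4 Related Work

The Hessian obstruction to moment matching is due to Heinemann and Globerson [13] and, for stable fixed points of belief propagation, to Pitkow, Ahmadian and Miller [18]. Watanabe and Fukumizu [21] relate this Hessian to the graph zeta function. Martin, Lasgouttes and Furtlehner [16] give stability conditions in terms of prescribed beliefs. These works treat the marginals as given. We know of no earlier threshold for learnability as a function of sample size.

The inner bound of [13] uses criteria for uniqueness of the belief propagation fixed point, such as those of Mooij and Kappen [17]. These see the couplings through their absolute values. In our setting $\sum_j|c_{ij}|$ is of order $d/\sqrt M$, so they require $M$ of order $d^2$. Koehler [14] proves global optimality beyond such criteria for ferromagnetic models, whereas sampling noise has both signs. Our formulation follows the tradition of sample size thresholds for random data, such as Cover's for linear separability [11] and that of Candès and Sur for logistic regression [6].

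Several of our tools come from other work. The comparison with a clique in Lemma 3 adapts an argument of Bandeira and van Handel [3]. Norm bounds for masked covariance matrices, without sharp constants, appear in [10]. The limiting spectrum under an Erdős–Rényi mask was studied in [23], and we prove Lemma 4(ii) only for completeness. Celentano, Fan and Mei [7] use the Sudakov–Fernique inequality to study the TAP free energy of a spiked Gaussian matrix. The flat direction in Case 2 of Section 3.3 is related to the vanishing of the bottom Bethe Hessian eigenvalue at the Nishimori temperature [12].

## 5 Illustrating the Thresholds

On the complete graph the constant $4$ can be seen directly. Put $\alpha=n/M$. Then $H$ is $2+\alpha$ minus the sample covariance matrix, up to $o(1)$. The top eigenvalue of the covariance matrix tends to $(1+\sqrt\alpha)^2$. So $\lambda_{\min}(H)\to1-2\sqrt\alpha$, which changes sign at $M=4n$.

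For other densities, Eq. 2 gives these exact values.

| Edge density $\delta$ | $0$ | $1/81$ | $2/27$ | $1/5$ | $32/81$ | $1$ |
|---|---|---|---|---|---|---|
| Threshold $M/d$ | $1$ | $3/2$ | $2$ | $5/2$ | $3$ | $4$ |

Near zero, $\tau(\delta)-1\sim3(\delta/4)^{1/3}$. Thus a density of little more than one percent already raises the threshold by half.

## 6 Discussion

Heinemann and Globerson asked when their bounds on $\mathcal B_{\mathcal L}$ are tight. For sampling noise on random graphs of positive density, the Hessian bound is tight. Below the threshold the empirical marginals are not even a local maximizer, and above it they are the unique global one.

Our theorems concern fair bits, and the constants depend on this. If $\bar{\boldsymbol\mu}$ maximizes $F(\cdot\,;\boldsymbol\theta)$, then comparing with the average of $F$ over the $M$ data points shows that $H_B(\bar{\boldsymbol\mu})\ge0$. For independent bits of fixed entropy $h$, each edge has expected empirical mutual information $(1+o(1))/2M$. A $d$-regular graph therefore needs at least about $d/4h$ samples, which exceeds $4d$ for strongly biased bits.

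We have not determined the exact threshold for biased or correlated sources, nor for regular graphs in general. We also make no claim that belief propagation finds the global maximizer from arbitrary initial messages. It would be interesting to know whether this requires more samples than learnability does.

## A Proof of Lemma 3

Choose an integer $k$ with $\log n\ll k\ll M$, and expand $\mathbb E\operatorname{tr}C^{2k}$ over closed walks. Every monomial in the entries of $S$ has expectation $0$ or $1$. So for the product along any walk,

$$\Big|\mathbb E\prod(w_{ij}-b_ib_j)\Big|\le\mathbb E\prod(w_{ij}+b_ib_j).$$

The right side also bounds $\mathbb E\prod w_{ij}$. It depends only on the *shape* of the walk, that is, on which of its positions coincide.

A shape with $s\le2k$ distinct nodes occurs at most $n(\alpha M)^{s-1}$ times in $G$. In the complete graph on $r=\lceil\alpha M\rceil+2k$ nodes it occurs at least $r(\alpha M)^{s-1}$ times. Let $C^+$ be the $r\times r$ matrix with off-diagonal entries $w_{ij}+b_ib_j$ and zero diagonal, built from an $M\times r$ sign matrix $S_r$. Then

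$$\mathbb E\|C\|^{2k},\ \mathbb E\|W\|^{2k}\ \le\ \frac nr\,\mathbb E\operatorname{tr}(C^+)^{2k}\ \le\ n\,\mathbb E\|C^+\|^{2k}.\tag{11}$$

Let $\Gamma=1+\frac1M\mathbf 1\mathbf 1^T$, an $M\times M$ matrix with one eigenvalue $2$ and all others $1$. Then $C^+=\frac1MS_r^T\Gamma S_r-\operatorname{diag}(1+b_i^2)$, so

$$\|C^+\|\le\max\Big\{1+\max_ib_i^2,\ \ \tfrac1M\|\Gamma^{1/2}S_r\|^2-1\Big\}.$$

We use a result of Baik and Silverstein [2, Theorem 1.2]. Suppose $M/r\to c>1$, and the finitely many non-unit eigenvalues of $\Gamma$ are fixed and less than $1+\sqrt c$. Then $\frac1r\|\Gamma^{1/2}S_r\|^2\to(1+\sqrt c)^2$ almost surely. For $\alpha<1$ this applies with $c=1/\alpha$ and gives $\frac1M\|\Gamma^{1/2}S_r\|^2\to(1+\sqrt\alpha)^2$. For any $\alpha$, this quantity is at most $2\|S_r\|^2/M$, which is $O(1)$ whp.

By Talagrand's inequality, $\|\Gamma^{1/2}S_r\|$ is within $O(\sqrt k)=o(\sqrt M)$ of its median in $L^{4k}$. Also $\max_ib_i^2$ has $L^{2k}$ norm $O((k+\log r)/M)=o(1)$. Hence the $L^{2k}$ norm of $\|C^+\|$ obeys the bounds in the lemma. Since $n^{1/2k}\to1$, Eq. 11 and Markov's inequality finish the proof. □

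## B Proof of Lemma 4

We have $\mathbb E\|C-W\|_F^2=O(nd/M^2)=o(n)$, and both matrices have bounded norm whp. So whp $\|C^k-W^k\|_F^2=o(n)$, and it suffices to treat $W$.

Label each step of a closed $k$-step walk from $i$ with a sample index. Call the labeled walk *even* if, for every label, each node meets an even number of steps with that label. Then $\mathbb E(W^k)_{ii}$ is $M^{-k}$ times the number of even labeled walks.

Suppose an even walk has $s$ nodes and $l$ labels. The bipartite incidence graph between nodes and labels is connected. It has at most $k$ edges, since each incidence uses at least two of the $2k$ ends of steps. Hence $s+l\le k+1$.

In the case of equality, the incidence graph is a tree and each label class is 2-regular. Each class is also connected, since otherwise we could give its components separate labels and violate the inequality. So the label classes are cycles of length at least two, glued together in a tree pattern. We call such a walk a *cactus*. Every other shape contributes $O(d^{s-1}M^{l-k})=O(1/M)$.

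The variance of $(W^k)_{ii}$ is $M^{-2k}$ times the number of pairs of labeled closed walks from $i$ whose concatenation is even, while the two walks separately are not. If the concatenation is a cactus, the first walk is a union of whole cycles and so is even. Thus no cactus contributes, and the variance is $O(1/M)$.

Cactus shapes correspond to noncrossing partitions of the $k$ steps into blocks of size at least two. The pairings contribute $\gamma_k+o(1)$, and all other contributions are nonnegative. Chebyshev's inequality now gives (i).

In $G(n,p)$ with $\delta>0$, the counts of fixed subgraphs concentrate. After averaging over $i$, a block of size two has limiting weight $\lim np/M=\alpha$. A block of size $j\ge3$ has weight $\lim p^j(n/M)^{j-1}=\delta\alpha^{j-1}$. By the moment–cumulant formula these are the free cumulants of the limit law, which proves (ii). □

## C Proof of Lemma 6

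Here $M=O(n)$ and $\epsilon=O(\log^{-5/2}n)$. We call $S$ *typical* if it satisfies the high probability estimates used below.

**Part (i).** Let $B_{ij}=Mw_{ij}^2-1$ for $i\ne j$, and $B_{ii}=0$. Then $B_{ij}=\frac2M\sum_{a<a'}x_i^ax_i^{a'}x_j^ax_j^{a'}$. For four distinct indices,

$$\mathbb EB_{ij}B_{jk}B_{kl}B_{li}=(2/M)^4\tbinom M2 .$$

The remaining $O(n^3)$ terms of $\mathbb E\operatorname{tr}B^4$ are bounded, so $\mathbb E\operatorname{tr}B^4=O(n^3+n^4/M^2)$. Moreover $M|c_{ij}^2-w_{ij}^2|\le3M\epsilon^3=O(\log^{-3/2}n)$. Hence whp

$$\Big\|\,(p\,c_{ij}^2)_{i\ne j}-\frac pM\mathbf 1\mathbf 1^T\Big\|=o(1/\log n).\tag{12}$$

Given a typical $S$, the matrix Bernstein inequality shows that $((A_{ij}-p)c_{ij}^2)_{i\ne j}$ has norm $O(\sqrt{\log^3n/M})=o(1)$ whp. So $\sum_{ij\in E}c_{ij}^2v_i^2v_j^2=\frac12\alpha nq^2+o(nq)$. Together with $\kappa_i=\alpha+o(1)$, this gives (i).

**Part (ii).** Define

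$$Y=\big((A_{ij}-p)c_{ij}\big)_{i\ne j},\qquad K=\frac\alpha nS^TS-\delta,\qquad\sigma^2=\alpha(1-\delta).$$

Dropping the negative semidefinite term $-p\,bb^T$ gives $C\preceq K+Y+o(1)$. Given a typical $S$, the entries of $Y$ above the diagonal are independent, centered and bounded by $\epsilon$. Their variances $\sigma_{ij}^2=p(1-p)c_{ij}^2$ have row sums $\sigma^2+o(1)$, by the argument for Eq. 1.

Consider any deterministic symmetric $K$ and any such $Y$ with $\epsilon\log^2n\to0$. The sharp matrix concentration inequality of Brailovskaya and van Handel [5, Section 2.3.2] bounds $\lambda_{\max}(K+Y)$, whp and up to $o(1)$, by the top of the spectrum of the associated free model. Lehner's formula [15] identifies the latter. Together they give, whp,

$$\lambda_{\max}(K+Y)\le\inf_{R\succ0}\lambda_{\max}\big(R^{-1}+K+\mathbb E[YRY]\big)+o(1).\tag{13}$$

Fix $u\in(0,1)$ and put $z=\alpha/u+\delta u/(1-u)$. For all but at most one $u$, this exceeds $\alpha+2\sqrt{\alpha\delta}$, the limit of $\lambda_{\max}(K)$. Take $R=(z-K)^{-1}$. By the Marchenko–Pastur law, $\frac1n\operatorname{tr}R$ tends to the smallest positive root $g$ of $z=1/g+\delta\alpha g/(1-\alpha g)$. For $\delta=0$ this reads $g=1/z$, and it holds because $S$ has rank $o(n)$. In either case $g\le u/\alpha$.

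To control the individual diagonal entries, write

$$R_{jj}=\max_{a,y}\Big\{2a_j-(z+\delta)\|a\|^2+2\sqrt{\alpha/n}\,y^TSa-\|y\|^2\Big\}.$$

For typical $S$, the maximum is attained in balls of fixed radius. Restricted to these balls, it is a convex $O(n^{-1/2})$-Lipschitz function of $S$ whose law does not depend on $j$. Talagrand's inequality then gives $R_{jj}=g+o(1)$ for all $j$.

The diagonal entries of $\mathbb E[YRY]$ are $\sum_j\sigma_{ij}^2R_{jj}\le(1-\delta)u+o(1)$. The off-diagonal entries $\sigma_{ij}^2R_{ij}$ have absolute row sums $O(\epsilon)$, by Cauchy–Schwarz. So Eq. 13 is at most $z+(1-\delta)u+o(1)$, which is the expression in Eq. 10. Optimizing over $u$ proves (ii).

**Part (iii).** Let $U(v)=2\sum_i\psi(v_i)+\alpha n(q-q^2/2)-\eta nq$. By part (i), it is enough to show that whp

$$\mathcal V:=\max_v\{v^T(K+Y)v-U(v)\}=o(n).$$

Since $\mathcal V\ge0$, it suffices to bound its expectation on the event that $S$ is typical. We use two comparison inequalities for maxima over a finite index set $\mathcal T$.

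- *Lindeberg replacement* [8]. Let the $X_l$ be independent and centered, and let $|\beta_{l,s}|\le\Lambda$. Replacing the $X_l$ by Gaussians of the same variances changes $\mathbb E\max_{s\in\mathcal T}(a_s+\sum_l\beta_{l,s}X_l)$ by $O\big(\Lambda(\log|\mathcal T|)^{2/3}(\sum_l\mathbb E|X_l|^3)^{1/3}\big)$.
- *Sudakov–Fernique* [9]. Let $X,X'$ be Gaussian vectors with equal means and $\mathbb E(X_s-X_{s'})^2\le\mathbb E(X'_s-X'_{s'})^2+\gamma$ for all $s,s'$. Then $\mathbb E\max X\le\mathbb E\max X'+\sqrt{\gamma\log|\mathcal T|}$. This follows from the case $\gamma=0$ by adding independent noise to $X'$.

All maxima below can be taken over $n^{-2}$-nets with $\log|\mathcal T|=O(n\log n)$, at a cost of $o(n)$. We also use the elementary inequality

$$\|yv^T-y'v'^T\|_F^2\le\big\|\,\|y\|v-\|y'\|v'\big\|^2+\big\|\,\|v\|y-\|v'\|y'\big\|^2 .\tag{14}$$

Below, $g_1,g_2,h$ are independent standard Gaussian vectors.

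*Step 1: the graph.* Fix a typical $S$. Replacing the entries of $Y$ by Gaussians costs $O((n\log n)^{2/3}(\epsilon n)^{1/3})=o(n)$. Let $\sigma_n^2=np(1-p)/M$, which tends to $\sigma^2$. By Eq. 12, the increments of $v^TYv$ have variance

$$\frac{2\sigma_n^2}n\|vv^T-v'v'^T\|_F^2+o(n/\log n).$$

Eq. 14 with $y=v$ and $y'=v'$, together with Sudakov–Fernique, now gives

$$\mathbb E[\mathcal V\mid S]\le\mathbb E_{g_2}\max_v\big\{v^TKv+2\sigma\sqrt q\,g_2^Tv-U(v)\big\}+o(n).\tag{15}$$

*Step 2: the samples.* Write $\frac\alpha n\|Sv\|^2=\max_y\{2\sqrt{\alpha/n}\,y^TSv-\|y\|^2\}$. For typical $S$, the optimal $y$ has $\|y\|^2\le Ln$ for a constant $L$. It may have a few large coordinates, corresponding to samples with which $v$ is strongly aligned. We treat these separately.

For a set $T$ of $\min\{M,\lceil n^{0.9}\rceil\}$ rows, let

$$\mathcal V_T=\max_{v,y}\Big\{2\sqrt{\alpha/n}\,y^TSv-\|y\|^2-\delta nq+2\sigma\sqrt q\,g_2^Tv-U(v)\Big\}\ge0,$$

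where $\|y\|^2\le Ln$ and $y_a^2\le Ln^{0.1}$ for $a\notin T$. For typical $S$, the maximum in Eq. 15 is at most $\max_T\mathcal V_T$.

Each $\mathcal V_T$ is convex and $O(\sqrt n)$-Lipschitz in $(S,g_2)$, and so has sub-Gaussian tails of width $O(\sqrt n)$. There are $e^{o(n)}$ sets $T$, and all the $\mathcal V_T$ have the same law. It therefore suffices to show that $\mathbb E\mathcal V_T=o(n)$ for one fixed $T$.

Replacing the rows outside $T$ by Gaussians costs $O(n^{-0.45}(n\log n)^{2/3}n^{2/3})=o(n)$. By Eq. 14 and Sudakov–Fernique, we may then replace $y_{T^c}^TS_{T^c}v$ by $\|y_{T^c}\|g_1^Tv+\|v\|h^Ty_{T^c}$. Dropping the constraints on $y$ and maximizing over it gives

$$\mathbb E\mathcal V_T\le\mathbb E\max_v\Big\{\frac\alpha n\|S_Tv\|^2+\frac\alpha n\big(|g_1^Tv|+\|v\|\|h\|\big)^2-\delta nq+2\sigma\sqrt q\,g_2^Tv-U(v)\Big\}+o(n).$$

This maximum, divided by $n$, has bounded second moment. So it is enough to bound it whp.

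*Step 3: reduction to Lemma 5.* Let $\Pi$ be the projection onto the row space of $S_T$. Define

$$\rho=\frac{\|\Pi v\|}{\sqrt n},\qquad\zeta_l=\frac{|g_l^Tv|}{n},\qquad\zeta=\sqrt{\zeta_1^2+\zeta_2^2},\qquad\bar\psi=\frac1n\sum_i\psi(v_i).$$

Whp $\|S_T\|^2\le(1+o(1))n$, $\alpha\|h\|^2\le(\delta+o(1))n$, and $\zeta\le(1+o(1))\sqrt q$ for all $v$. The expression in braces, divided by $n$, is then at most

$$\alpha\rho^2+\Big[\alpha\zeta_1^2+2\sqrt{\alpha q}\big(\sqrt\delta\,\zeta_1+\sqrt{1-\delta}\,\zeta_2\big)\Big]-\frac{U(v)}n+o(1).\tag{16}$$

For a unit vector $(a_1,a_2)$ and $u\in(0,1)$,

$$2\sqrt{\alpha\delta}\,a_1\le\frac{\alpha(1-u)}ua_1^2+\frac{\delta u}{1-u},\qquad2\sqrt{\alpha(1-\delta)}\,a_2\le\frac\alpha ua_2^2+(1-\delta)u .$$

Adding these and optimizing over $u$ gives $\alpha a_1^2+2\sqrt{\alpha\delta}\,a_1+2\sqrt{\alpha(1-\delta)}\,a_2\le\lambda_*$. So the square bracket in Eq. 16 is at most $\lambda_*\zeta\sqrt q+o(1)$. Up to $o(1)$, Eq. 16 is thus bounded by

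$$\alpha\Big[\rho^2+2\zeta\sqrt q-q+\tfrac12q^2-2\bar\psi\Big]+\Big[(\lambda_*-2\alpha)\zeta\sqrt q-2(1-\alpha)\bar\psi+\eta q\Big].\tag{17}$$

We have $\lambda_*\ge2\sqrt\alpha\ge2\alpha$ and $2\bar\psi\ge q$. Hence the second bracket is at most $(\lambda_*-1-\alpha+\eta)q+o(1)=o(1)$.

For the first bracket, write $\rho=\xi^Tv/n$, where $\xi$ is in the row space of $S_T$ and $\|\xi\|^2\le n$. Write $\zeta=Z^Tv/n$, where $Z=g_1\cos\vartheta+g_2\sin\vartheta$. The row space has dimension $o(n)$ and is independent of $g_1,g_2$. For each bounded Lipschitz $f$, Hoeffding's inequality and a net of size $e^{o(n)}$ therefore show that whp

$$\sup_{\xi,\vartheta}\Big|\frac1n\sum_i\Big(f(\xi_i,Z_i)-\mathbb E_{Z'\sim N(0,1)}f(\xi_i,Z')\Big)\Big|=o(1).$$

Apply this to a countable determining family of functions $f$. On the resulting events, take any sequence of vectors $v$. Every weak limit point of the empirical law of $(v_i,\xi_i,Z_i)$ then satisfies the hypotheses of Lemma 5. The quantities $q,\rho,\zeta,\bar\psi$ converge along with it, because $v$ is bounded and $\xi,Z$ have bounded second moments. By Lemma 5, the first bracket in Eq. 17 is at most $o(1)$, uniformly in $v$. Thus $\mathbb E\mathcal V_T=o(n)$, which proves (iii). □
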